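\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,cite}
\allowdisplaybreaks

\newcommand{\sat}{\mathrm{sat}}
\newcommand{\T}{\top}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}

\begin{document}

\title{A Short Proof of the Error Bounds for the Innovation-Saturated Kalman Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Kalman filter can be protected from measurement outliers by saturating its innovation. Fang, Haile and Wang proposed an adaptive law for the saturation bounds. They bounded the estimation error for a linear noise-free system with bounded outliers, assuming stabilizability, detectability and a matrix inequality. This paper gives a shorter proof under the same matrix inequality. The proof rests on one identity for the usual quadratic error function and does not involve the adaptive law. It yields a smaller bound, valid for arbitrary nonnegative saturation bounds, which contains both their continuous-time theorem and its corollary. The discrete-time theorem, whose condition requires a positive definite process noise covariance, follows in the same way without invertibility of the state matrix. Its finite-time bound needs the correction of one misprinted exponent, as an example shows.
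\end{abstract}

\begin{IEEEkeywords}
Kalman filter, innovation saturation, measurement outlier, Lyapunov function, error bound.
\end{IEEEkeywords}

\section{Introduction}

The Kalman filter (KF) corrects its estimate in proportion to the innovation, so one grossly wrong measurement can move the estimate far from the true state. An inexpensive remedy is to clip the innovation before using it. Fang, Haile and Wang~\cite{FHW} built on this idea in their innovation-saturated extended KF (IS-EKF), in which two auxiliary states per measurement channel adjust the clipping level online. Their main theorem bounds the estimation error of this filter on a linear noise-free system with bounded outliers, provided that a certain matrix is positive semidefinite at all times. Our purpose is to prove that theorem more simply.

{\em Literature review}. Limiting the influence of large residuals on the KF goes back at least to Masreliez and Martin~\cite{MM}. Alessandri and Zaccarian~\cite{AZ} analyzed linear observers with dynamically saturated output injection, and Astolfi, Alessandri and Zaccarian~\cite{AAZ} extended that design to nonlinear observers and filters. The IS-EKF grew out of the linear design in~\cite{FHW18}. More recently, Yang and Boyd~\cite{YB} derived an iteratively saturated KF from a convex estimation problem.

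The closest work is~\cite{FHW} itself, and we know of no shorter proof of its theorem than the one given there. That proof adds all the auxiliary states to the Lyapunov function. It must then estimate their nonlinear dynamics, which introduces an additive constant $\rho$ and ties the decay rate $\alpha$ to the adaptation parameters. A variant of the argument, under a stricter condition on $\alpha$, removes $\rho$. All our comparisons and statement numbers refer to the arXiv text of~\cite{FHW}; we have not compared proofs with the conference or journal versions.

{\em Statement of contribution}. We show that the auxiliary states can be left out of the analysis. The terms of the matrix inequality that serve in~\cite{FHW} to offset their growth complete a square of favorable sign. What remains is one identity, \eqref{identity} below, and one integration. There is no augmented Lyapunov function, no estimate of the adaptive law, no comparison of rates, and no second argument to remove $\rho$. Under the matrix inequality of~\cite{FHW}, this gives its Theorem~1 and Corollary~1 at once, for any choice of the saturation bounds. In discrete time, the blocks of the matrix inequality collapse to a single quadratic form, and we recover both parts of~\cite[Theorem~2]{FHW}. One exponent in the finite-time bounds of that theorem must be changed from $k-1$ to $k$, since those bounds are false as printed.

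The tools are not new. The function $e^\T P^{-1}e$ is classical in KF stability analysis~\cite{KB,RGYU}. Sector inequalities with diagonal multipliers are standard for saturated systems~\cite{TGGQ} and circle-criterion observers~\cite{AK}. The matrices $S_t$ and $Z_k$, the vector at which we evaluate them, and the estimate involving $\bar Q$ come from~\cite{FHW}. Our contribution is the removal of the adaptive law from the argument and the shorter calculation that results.

{\em Organization}. Section~\ref{CT} proves the main theorem, and Section~\ref{DT} proves its discrete-time counterpart. Section~\ref{EX} gives the example concerning the exponent. Section~\ref{CON} concludes.

{\em Notation}. We write $\|\cdot\|$ for the Euclidean norm. Inequalities between symmetric matrices are in the semidefinite order, $\bar\lambda$ and $\underline\lambda$ are the largest and smallest eigenvalues, and $\star$ is a block determined by symmetry. For $r\in\mathbb R^p$ and $\sigma_1,\ldots,\sigma_p\ge0$, the vector $\sat_\sigma(r)$ is obtained by clipping each $r_i$ to $[-\sqrt{\sigma_i},\sqrt{\sigma_i}]$. The asymptotic bounds written with $\lim$ in~\cite{FHW} are read with $\limsup$.

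\section{Error Bound for Continuous-Time Systems}\label{CT}

This section recalls the filter in the linear setting of~\cite[Theorem~1]{FHW} and then proves the bound.

\subsection{Filter Architecture}

The system is
\begin{equation*}
\dot x_t=Ax_t,\qquad y_t=Cx_t+Dd_t,
\end{equation*}
with state $x_t\in\mathbb R^n$, measurement $y_t\in\mathbb R^p$ and a measurable outlier signal $d_t\in\mathbb R^m$. Given $Q\ge0$, $R>0$ and $P_0>0$, the filter is
\begin{subequations}\label{filter}
\begin{align}
\dot{\hat x}_t&=A\hat x_t+P_tC^\T R^{-1}\sat_{\sigma_t}(y_t-C\hat x_t),\\
\dot P_t&=AP_t+P_tA^\T+Q-P_tC^\T R^{-1}CP_t.\label{riccati}
\end{align}
\end{subequations}
As in~\cite{FHW}, $(A,Q^{1/2})$ is stabilizable and $(A,C)$ is detectable. It is standard that $P_t>0$ for all $t$ and that $P_t$ converges to the unique positive semidefinite equilibrium $P_\infty$ of~\eqref{riccati}; see~\cite{Kucera}.

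In~\cite{FHW}, the saturation bounds are generated by
\begin{subequations}\label{law}
\begin{align}
\dot\sigma_{i,t}&=\lambda_{1,i}\sigma_{i,t}+\gamma_{1,i}\varepsilon_{i,t}\exp(-\varepsilon_{i,t}),\\
\dot\varepsilon_{i,t}&=\lambda_{2,i}\varepsilon_{i,t}+\gamma_{2,i}(y_t-C\hat x_t)_i^2,
\end{align}
\end{subequations}
with $\lambda_{j,i}<0<\gamma_{j,i}$ and positive initial values. These states stay positive, since $\dot\varepsilon_i\ge\lambda_{2,i}\varepsilon_i$ and hence $\dot\sigma_i\ge\lambda_{1,i}\sigma_i$. We allow any measurable $\sigma_{i,t}\ge0$, however generated. Solutions are locally absolutely continuous, and derivatives are taken almost everywhere.

\subsection{Stability Analysis}

The error $e_t=\hat x_t-x_t$ obeys
\begin{equation}\label{error}
\dot e_t=Ae_t-P_tC^\T R^{-1}\sat_{\sigma_t}(Ce_t-Dd_t).
\end{equation}
Fix $\alpha>0$, $U>0$, a diagonal $W>0$, and a matrix $\Gamma_2\ge0$. In~\cite{FHW}, $\Gamma_2=\mathrm{diag}(\gamma_{2,1},\ldots,\gamma_{2,p})$. The hypothesis of~\cite{FHW} concerns the matrix
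\begin{equation*}
S_t=\begin{bmatrix}
M_t-\alpha P_t^{-1}&-C^\T(R^{-1}+W)&C^\T(\Gamma_2-R^{-1})D\\
\star&2W&WD\\
\star&\star&U
\end{bmatrix},
\end{equation*}
where $M_t=P_t^{-1}QP_t^{-1}+C^\T(R^{-1}-\Gamma_2)C$. Put
\begin{equation*}
E_t=e_t^\T P_t^{-1}e_t,\qquad c_1=\bar\lambda(U+D^\T\Gamma_2D).
\end{equation*}

\begin{thm}\label{main}
In the setting above, let $\|d_t\|\le\mu$ and $S_t\ge0$ for all $t\ge0$. Then, for any saturation bounds $\sigma_{i,t}\ge0$,
\begin{subequations}\label{bounds}
\begin{gather}
\|e_t\|^2\le\bar\lambda(P_t)\Big[\exp(-\alpha t)E_0+\frac{1-\exp(-\alpha t)}{\alpha}c_1\mu^2\Big],\label{finite}\\
\limsup_{t\to\infty}\|e_t\|^2\le\bar\lambda(P_\infty)\,\frac{c_1\mu^2}{\alpha}.\label{limit}
\end{gather}
\end{subequations}
\end{thm}

{\em Proof:} Omit the index $t$, and let
\begin{equation}\label{vectors}
r=Ce-Dd,\quad z=\sat_\sigma(r),\quad s=r-z,
\end{equation}
and $\xi=[e^\T\ s^\T\ d^\T]^\T$. Each $z_i$ lies between $0$ and $r_i$, so $s_iz_i\ge0$. As $W$ is diagonal,
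\begin{equation}\label{Phi}
\Phi:=2s^\T Wz+r^\T\Gamma_2r\ge0.
\end{equation}
With $q=P^{-1}e$, equations~\eqref{riccati} and~\eqref{error} give
\begin{equation*}
\dot E=2q^\T\dot e-q^\T\dot Pq=-q^\T Qq-(Ce)^\T R^{-1}(2z-Ce),
\end{equation*}
because the two terms $2q^\T APq$ cancel. Now sort the terms of $\xi^\T S\xi$ by their weight matrices, using $s+Dd=Ce-z$:
\begin{align*}
\xi^\T S\xi&=q^\T Qq+(Ce)^\T R^{-1}(2z-Ce)-\alpha E+d^\T Ud\\
&\quad-2s^\T Wz-(Ce)^\T\Gamma_2(Ce-2Dd).
\end{align*}
The first two terms equal $-\dot E$. Completing the square, the second line equals $(Dd)^\T\Gamma_2Dd-\Phi$. Thus
\begin{equation}\label{identity}
\dot E+\alpha E+\xi^\T S\xi+\Phi=d^\T(U+D^\T\Gamma_2D)d,
\end{equation}
and so $\dot E+\alpha E\le c_1\mu^2$. Multiply by $\exp(\alpha t)$, integrate, and use $\|e\|^2\le\bar\lambda(P)E$ to get~\eqref{finite}. Letting $t\to\infty$ gives~\eqref{limit}. \hfill$\bullet$

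The results of~\cite{FHW} are weakenings of~\eqref{bounds}. They are stated with $c_2=\underline\lambda(P_t^{-1})$, $c_3=\underline\lambda(P_\infty^{-1})$ and $V_0=E_0+\sum_i(\sigma_{i,0}+\varepsilon_{i,0})$.

\begin{cor}\label{original}
Under the hypotheses of Theorem~\ref{main}, let the saturation bounds follow~\eqref{law}. Then, for every $\rho\ge0$,
\begin{gather*}
\|e_t\|^2\le\frac1{c_2}\Big[\exp(-\alpha t)V_0+\frac{1-\exp(-\alpha t)}{\alpha}(c_1\mu^2+\rho)\Big],\\
\limsup_{t\to\infty}\|e_t\|^2\le\frac{c_1\mu^2+\rho}{\alpha c_3}.
\end{gather*}
\end{cor}

Indeed, $E_0\le V_0$, $1/c_2=\bar\lambda(P_t)$ and $1/c_3=\bar\lambda(P_\infty)$. Theorem~1 of~\cite{FHW} is the case $\rho=\exp(-1)\sum_i\gamma_{1,i}$, under the additional assumption $\alpha\le-\max_i\{\lambda_{1,i},\lambda_{2,i}\}$. Corollary~1 of~\cite{FHW} is the case $\rho=0$, under the additional assumption $\alpha\le-\max_i\{\lambda_{1,i},\lambda_{2,i}+\gamma_{1,i}\}$. Neither assumption is needed.

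\begin{rmk}
The definition of $c_3$ presupposes $P_\infty>0$. Stabilizability alone does not ensure this, but $S_0\ge0$ does. Evaluating $S_0$ at $s=Ce$, $d=0$ gives $P_0^{-1}QP_0^{-1}\ge\alpha P_0^{-1}$, so $Q>0$. If $P_\infty v=0$, the equilibrium equation of~\eqref{riccati} gives $v^\T Qv=0$, so $v=0$. \hfill$\bullet$
\end{rmk}

\begin{rmk}\label{stable}
The matrix $S_t$ does not depend on $\sigma$ or $d$, and Theorem~\ref{main} allows $\sigma\equiv0$, $d\equiv0$. With these choices, every solution of $\dot e=Ae$ tends to zero. The hypothesis $S_t\ge0$ therefore forces $A$ to be Hurwitz. This is a familiar limitation of global sector conditions~\cite{TGGQ}, and it explains why the adaptive law is not needed in the proof. \hfill$\bullet$
\end{rmk}

\section{Error Bound for Discrete-Time Systems}\label{DT}

This section carries the argument over to~\cite[Theorem~2]{FHW}.

\subsection{Filter Architecture}

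The system is $x_{k+1}=Ax_k$, $y_k=Cx_k+Dd_k$, with $(A,C)$ detectable. We take $Q>0$, as required by the occurrence of $Q^{-1}$ in the hypothesis of~\cite{FHW}, and $R>0$. Write $P_k$ and $\Pi_k$ for the matrices $P_{k|k-1}$ and $P_{k|k}$ of~\cite{FHW}. Starting from $P_0>0$, the filter is
\begin{align*}
\hat x_{k+1|k}&=A\big[\hat x_{k|k-1}+K_k\,\sat_{\sigma_k}(y_k-C\hat x_{k|k-1})\big],\\
K_k&=P_kC^\T(CP_kC^\T+R)^{-1},\\
\Pi_k&=P_k-K_k(CP_kC^\T+R)K_k^\T,\\
P_{k+1}&=A\Pi_kA^\T+Q.
\end{align*}
It is standard that $P_k$ converges to a limit $P_\infty\ge Q$; see~\cite{AM}. In~\cite{FHW}, $\sigma_k$ follows a discrete analogue of~\eqref{law} with $0<\lambda_{j,i}<1$, whose states $\sigma_{i,k}$ and $\varepsilon_{i,k}$ are positive. We again allow any $\sigma_{i,k}\ge0$.

We use the matrix inversion lemma: for $X,Y>0$ and any $B$,
\begin{equation}\label{mil}
XB^\T(BXB^\T+Y)^{-1}BX=X-(X^{-1}+B^\T Y^{-1}B)^{-1}.
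\end{equation}
With $H=C^\T R^{-1}$, it gives the usual information form of the update,
\begin{equation}\label{info}
\Pi_k^{-1}=P_k^{-1}+HC,\qquad K_k=\Pi_kH.
\end{equation}

\subsection{Stability Analysis}

The prediction error $e_k=\hat x_{k|k-1}-x_k$ obeys
\begin{equation*}
e_{k+1}=A\big[e_k-K_k\,\sat_{\sigma_k}(Ce_k-Dd_k)\big].
\end{equation*}
Following~\cite{FHW}, choose $\epsilon$ with $\Pi_k^{-1}\le\epsilon I$ for all $k$, and let $\bar Q=(\epsilon I+A^\T Q^{-1}A)^{-1}$. Put $N_k=\Pi_k-\bar Q$. With $U$, $W$, $\Gamma_2$ as before and the index $k$ omitted on the right, the matrix of~\cite{FHW} is
\begin{equation*}
Z_k=\begin{bmatrix}
T_1-\alpha P^{-1}&T_2-C^\T W&T_3\\
\star&T_4+2W&T_5+WD\\
\star&\star&U
\end{bmatrix},
\end{equation*}
where
\begin{align*}
T_1&=HC+\Pi^{-1}\bar Q\Pi^{-1}-\Pi^{-1}\bar QHC-HC\bar Q\Pi^{-1}\\
&\quad-HCNHC-C^\T\Gamma_2C,\\
T_2&=-H+\Pi^{-1}\bar QH+HCNH,\\
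T_3&=(T_2+C^\T\Gamma_2)D,\quad T_4=-H^\T NH,\quad T_5=T_4D.
\end{align*}
Let $\bar T_6$ be an upper bound, over all $k$, for the matrices $T_6=D^\T(H^\T NH+\Gamma_2)D$. In this section,
\begin{equation*}
E_k=e_k^\T P_k^{-1}e_k,\qquad c_1=\bar\lambda(\bar T_6+U).
\end{equation*}

\begin{thm}\label{discrete}
In the setting above, let $0<\alpha<1$, and let $\|d_k\|\le\mu$ and $Z_k\ge0$ for all $k\ge0$. Then, for any saturation bounds $\sigma_{i,k}\ge0$,
\begin{gather*}
\|e_k\|^2\le\bar\lambda(P_k)\Big[(1-\alpha)^kE_0+\frac{1-(1-\alpha)^k}{\alpha}c_1\mu^2\Big],\\
\limsup_{k\to\infty}\|e_k\|^2\le\bar\lambda(P_\infty)\,\frac{c_1\mu^2}{\alpha}.
\end{gather*}
\end{thm}

{\em Proof:} Define $r,z,s,\xi,\Phi$ at time $k$ as in~\eqref{vectors}--\eqref{Phi}, and put $g=P^{-1}e+H(s+Dd)$. By~\eqref{info}, $g=\Pi^{-1}e-Hz$, so $e_{k+1}=A\Pi g$. Then~\eqref{mil} and $\Pi^{-1}\le\epsilon I$ give
\begin{equation*}
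E_{k+1}=g^\T\big[\Pi-(\Pi^{-1}+A^\T Q^{-1}A)^{-1}\big]g\le g^\T Ng.
\end{equation*}
Substituting $\bar Q=\Pi-N$ and then $\Pi^{-1}-HC=P^{-1}$ yields
\begin{equation*}
T_1=P^{-1}-P^{-1}NP^{-1}-C^\T\Gamma_2C,\quad T_2=-P^{-1}NH.
\end{equation*}
The terms of $\xi^\T Z_k\xi$ containing $N$ therefore sum to $(HDd)^\T N(HDd)-g^\T Ng$. Those containing $W$ or $\Gamma_2$ are the same as in $\xi^\T S\xi$, and sum to $(Dd)^\T\Gamma_2Dd-\Phi$. The rest are $(1-\alpha)E_k+d^\T Ud$. Thus
\begin{equation*}
g^\T Ng+\xi^\T Z_k\xi+\Phi=(1-\alpha)E_k+d^\T(T_6+U)d,
\end{equation*}
and so $E_{k+1}\le(1-\alpha)E_k+c_1\mu^2$. Iterate, use $\|e_k\|^2\le\bar\lambda(P_k)E_k$, and let $k\to\infty$. \hfill$\bullet$

As in Corollary~\ref{original}, we may enlarge $E_0$ to $V_0$ and $c_1\mu^2$ to $c_1\mu^2+\rho$. This gives both parts of~\cite[Theorem~2]{FHW}, with the correction described below. Its conditions on $\alpha$ imply $0<\alpha<1$, and its assumption that $A$ is invertible is not used.

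\begin{rmk}\label{misprint}
The finite-time bounds of~\cite[Theorem~2]{FHW} are printed with $1-(1-\alpha)^{k-1}$ in place of $1-(1-\alpha)^k$. The latter is what the last recursion in the proof of~\cite{FHW} gives, and the printed version is false. The asymptotic bounds and the continuous-time theorem are unaffected. \hfill$\bullet$
\end{rmk}

\section{Numerical Example}\label{EX}

This section verifies the claim of Remark~\ref{misprint} on a scalar system. Take
\begin{equation*}
A=\tfrac12,\quad C=D=1,\quad R=P_0=\tfrac1{16},\quad Q=\tfrac7{128}.
\end{equation*}
Then $P_k=1/16$, $K_k=1/2$ and $\Pi_k=1/32$ for all $k$. With $\epsilon=32$ we have $\bar Q=7/256$ and $N_k=1/256$. For $W=U=\Gamma_2=1$ and $\alpha=1/2$,
\begin{equation*}
Z_k=\begin{bmatrix}6&-2&0\\-2&1&0\\0&0&1\end{bmatrix}>0,\qquad c_1=3.
\end{equation*}
Choosing $\lambda_{1,1}=\lambda_{2,1}=\gamma_{1,1}=1/4$ also meets both conditions of~\cite{FHW} on $\alpha$, namely $\alpha\le1-\max\{\lambda_{1,1},\lambda_{2,1}\}$ and $\alpha\le1-\max\{\lambda_{1,1},\lambda_{2,1}+\gamma_{1,1}\}$.

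Let $e_0=0$, $d_k\equiv\mu=1$, $\sigma_0=1$ and $\varepsilon_0=1/2$, so that $V_0=3/2$. Then $e_1=AK_0=1/4$ and $e_1^2=4/64$. At $k=1$ the printed factor $1-(1-\alpha)^{k-1}$ vanishes, and both printed bounds would give
\begin{equation*}
e_1^2\le P_1(1-\alpha)V_0=3/64,
\end{equation*}
which fails. Theorem~\ref{discrete} gives the valid bound $e_1^2\le12/64$.

\section{Conclusion}\label{CON}

For linear noise-free systems with bounded outliers, the matrix inequalities of Fang, Haile and Wang control the quadratic error function $e^\T P^{-1}e$ directly. The only property of the saturation that is needed is that each clipped component lies between zero and the unclipped one. This shortens the proofs and removes the adaptation parameters $\lambda_{j,i}$ and $\gamma_{1,i}$ from both the hypotheses and the bounds. In view of Remark~\ref{stable}, a guarantee for unstable systems would require a different hypothesis.

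\end{document}
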